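# How Far Can Popularity Stray from Its Linear Forecast? Exact Bounds for the Coupled Friedkin–Johnsen Model without Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coupled Friedkin–Johnsen model without quality effects, Cocca, Frasca and Ravazzi compare the limit popularity of the influencers with a linear forecast built from a stationary distribution. We determine, up to closure, all pairs of forecast and limit that occur on networks of arbitrary size, when the users' initial attention profiles lie in a given compact convex set that excludes zero. These pairs form the closed convex hull of the reachable set of a simple switched system. Prescribing the spectral radius of the network does not shrink this set. With $m\ge2$ influencers and total initial attention at least one per user, a forecast $a$ confines the limit to $[a^{m-1}/m,\,a]$ and to no smaller closed interval. For two large enough camps of influencers and a common total attention $b>1$, the worst network with $n$ users misses the corresponding extreme value by $\Theta(1/\log^2 n)$.

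## 1 Introduction

Popularity on social media is shaped both by imitation among users and by recommendations that favor what is already popular [3]. Cocca, Frasca and Ravazzi [1] describe this mechanism by one Friedkin–Johnsen system [2] per influencer, coupled through a normalized popularity index. When content quality is irrelevant, the attention for each influencer reaches a consensus. Its value is a combination of the initial data with weights $\phi$, which are defined by an infinite matrix product and depend on the initial condition.

To make this limit usable, [1] compares $\phi$ with the stationary distribution $\tilde\phi$ of a fixed stochastic matrix. Let $z(0)$ be the vector of the $n$ users' total initial attentions. For $z(0)\ge\mathbf 1$, Theorem 2 of [1] states that

$$\|\phi-\tilde\phi\|_1\le \chi\,\|z(0)-\mathbf 1\|_1\,\frac{\lambda_1\,\mathfrak p_n(\lambda_1)}{(1-\lambda_1)^{n+1}},\tag{1}$$

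where $\lambda_1$ is the spectral radius of the social influence matrix, $\mathfrak p_n$ is a polynomial, and $\chi$ is an unspecified constant. A later paper [4] studies a stochastic version of the model. It splits the probability of winning into a network term and a platform correction, and evaluates the latter for two communities. We know of no earlier description of how large the nonlinear correction can be.

Our objective is the best possible statement of this kind. We first replace (1) by an optimal bound that involves neither $n$ nor $\lambda_1$. Our main result then describes exactly which limits are compatible with a given linear forecast, without assuming $z(0)\ge\mathbf 1$. It is matched by a construction in which recommendations reach the users after delays with a harmonic tail. Finally, for two camps of influencers, we determine how many users any nearly extremal example needs.

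Three classical ideas enter. The forecast is a PageRank with node-dependent restart [5]. Harmonic tails are a borderline case of renewal theory [6], although we need no result from that theory. In one special case, the attainable set is the polytope of Border's theorem on auctions [7].

Section 2 recalls the model and Section 3 contains the results. Sections 4 and 5 discuss their meaning and their limits. The two longer proofs are in the appendices.

## 2 The model

There are $n$ users and $m$ influencers. The vector $x^{(i)}(t)\in[0,1]^n$ collects the users' attention for influencer $i$, and $z(t)=\sum_i x^{(i)}(t)$. Let $P$ be row stochastic, let $\alpha\in[0,1]^n$, and set $Q=\operatorname{diag}(\alpha)P$, $\beta=\mathbf 1-\alpha$ and $u=\mathbf 1/n$. The dynamics without quality is

$$x^{(i)}(t+1)=Qx^{(i)}(t)+\beta\,\pi^{(i)}(t),\qquad \pi^{(i)}(t)=\frac{u^\top x^{(i)}(t)}{Z_t},\qquad Z_t=u^\top z(t).\tag{2}$$

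We call $(P,\alpha)$ a *network* if every user has a path to a user $w$ with $\alpha_w<1$. Equivalently, $\lambda_1=\rho(Q)<1$.

*Initial profiles:* The profile of user $v$ is $x_v(0)=(x_v^{(i)}(0))_{i\le m}$. We assume that all profiles belong to a nonempty compact convex set $\mathcal X\subset[0,1]^m\setminus\{0\}$. We write $|\xi|$ for the sum of the entries of $\xi$, and $\Delta$ for the probability simplex of $\mathbb R^m$.

*The forecast:* The stochastic matrix $M=Q+\beta u^\top$ is primitive, because every user reaches a user whose row is positive. Its stationary distribution is

$$\psi^\top=u^\top(I-Q)^{-1}/\mu,\qquad \mu=u^\top(I-Q)^{-1}\mathbf 1,$$

and $\psi^\top\beta=1/\mu$. We define

$$p^{(i)}(t)=u^\top M^t x^{(i)}(0),\qquad p^{(i)\star}=\lim_{t\to\infty}p^{(i)}(t)=\psi^\top x^{(i)}(0),$$

and call $p^\star$ the *forecast*. It equals the limit popularity when $z(0)=\mathbf 1$.

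In [1] the state is extended to $s^{(i)}=(x^{(i)},\pi^{(i)})$. It obeys $s^{(i)}(t+1)=U(t)s^{(i)}(t)$, where

$$U(t)=\operatorname{diag}(1,\dots,1,1/Z_{t+1})\,\widetilde U,\qquad \widetilde U=\begin{bmatrix}I\\u^\top\end{bmatrix}\begin{bmatrix}Q&\beta\end{bmatrix}.$$

(The formula in [1] has $Z_t$ where (2) requires $Z_{t+1}$. The convergence proof there is unaffected.) The weights in (1) are defined by $U(t)\cdots U(0)\to\mathbf 1\phi^\top$ and $\widetilde U^t\to\mathbf 1\tilde\phi^\top$. One checks that $\tilde\phi^\top=\psi^\top[\,Q\ \ \beta\,]$. Hence $\tilde\phi_{n+1}=1/\mu$ and $\psi_v=\tilde\phi_v+\tilde\phi_{n+1}/n$.

*Delays:* Set

$$S_t=u^\top Q^t\mathbf 1,\qquad h_k=S_{k-1}-S_k=u^\top Q^{k-1}\beta,\qquad \mu_t=\sum_{j<t}S_j .$$

The numbers $h_k$, $k\ge1$, form a probability distribution with mean $\mu=\sum_tS_t$. It is the law of the delay with which a recommendation reaches a random user. Define $\xi_t\in\mathcal X$ by $S_t\xi_t=\sum_v(u^\top Q^t)_v\,x_v(0)$, with an arbitrary choice if $S_t=0$.

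**Lemma 1 (Renewal form).** *We have $Z_t=1-S_t+S_t|\xi_t|$ and*

$$Z_t\,\pi(t)=S_t\xi_t+\sum_{k=1}^t h_k\,\pi(t-k),\qquad p(t)=S_t\xi_t+\sum_{k=1}^t h_k\,p(t-k).\tag{3}$$

*Moreover, $\pi(t)$ converges to a limit $\pi^\star$, and*

$$p^\star=\frac1\mu\sum_{t\ge0}S_t\xi_t,\qquad \pi^\star=\frac1\mu\sum_{t\ge0}S_t\big[\xi_t-(|\xi_t|-1)\pi(t)\big].\tag{4}$$

*Proof.* Iterating (2) gives $x^{(i)}(t)=Q^tx^{(i)}(0)+\sum_{k=1}^tQ^{k-1}\beta\,\pi^{(i)}(t-k)$. Multiplying by $u^\top$ gives the first equation in (3), and summing over $i$ gives $Z_t$. The second equation is obtained in the same way. Next, write (2) as

$$x^{(i)}(t+1)=Mx^{(i)}(t)-\beta\,(Z_t-1)\,\pi^{(i)}(t).$$

The last term is summable and $M^t\to\mathbf 1\psi^\top$. So every entry of $x^{(i)}(t)$ tends to $p^{(i)\star}-\mu^{-1}\sum_t(Z_t-1)\pi^{(i)}(t)$. Since $Z_t\to1$, this proves (4). ∎

## 3 Worst-case analysis

We begin with estimate (1) in Section 3.1. Section 3.2 states the main theorem, Section 3.3 makes it explicit in three cases, and Section 3.4 studies the role of the number of users.

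### 3.1 The spectral radius does not control the error

**Proposition 1 (Optimal weight estimate).** *Assume the hypotheses of [1, Theorem 2], in particular $z(0)\ge\mathbf 1$, and let $\epsilon=\|z(0)-\mathbf 1\|_\infty$. Then*

$$\|\phi-\tilde\phi\|_1\le\frac{\epsilon}{1+\epsilon}.$$

*For every $n$ and every $\lambda\in(0,1)$, there is a network satisfying these hypotheses, with $\lambda_1=\lambda$, on which $z(0)=(1+\epsilon)\mathbf 1$ gives $\|\phi-\tilde\phi\|_1\ge\frac{n-1}{n+1}\,\frac{\epsilon}{1+\epsilon}$.*

*Proof.* Since $Z_t\ge1$, we have $0\le U(t)\le\widetilde U$ entrywise, and so $0\le\phi\le\tilde\phi$. The limit popularities sum to one, that is, $\sum_{v\le n}\phi_vz_v(0)+\phi_{n+1}=1$. Therefore $d=\|\phi-\tilde\phi\|_1$ satisfies

$$d=1-\phi^\top\mathbf 1=\sum_{v\le n}\phi_v\,(z_v(0)-1)\le\epsilon\,(1-d-\phi_{n+1}).$$

This gives the upper bound. Equality holds if $z(0)=(1+\epsilon)\mathbf 1$, and then $\phi_{n+1}\le1/\mu$ gives $d\ge(1-1/\mu)\,\epsilon/(1+\epsilon)$.

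Now take $P_{11}=1$ and $\alpha_1=\lambda$. For $v\ge2$, take $\alpha_v=1$, $P_{vv}=\lambda$ and $P_{v,v-1}=1-\lambda$. Then $\lambda_1=\lambda$ and $\mu=\frac{n+1}{2(1-\lambda)}\ge\frac{n+1}2$. ∎

Thus the error stays bounded as $\lambda_1\to1$, and it need not vanish as $\lambda_1\to0$, even with two users. In particular, the constant $\chi$ in (1) must depend on the network.

### 3.2 The attainable set

For each $\xi\in\mathcal X$, consider the flow on $\mathcal X\times\Delta$ given by

$$\dot p=\xi-p,\qquad \dot\pi=\xi-|\xi|\,\pi.\tag{5}$$

It converges to the *rest point* $(\xi,\xi/|\xi|)$, at rate $1$ in the first component and at rate $|\xi|$ in the second. Let $\mathcal K$ be the smallest closed convex set that contains all rest points and is forward invariant under all these flows. The flows are affine, so $\mathcal K$ is the closed convex hull of the points reached from a rest point by finitely many of them.

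It is convenient to replace the time $s\le0$ by $y=e^s$. A *schedule* is a piecewise continuous map $\eta:[0,1]\to\mathcal X$ that is constant near $0$. Its *endpoint* is the pair $\big(\int_0^1\eta\,dy,\ \varpi(1)\big)$, where

$$y\,\varpi'(y)=\eta(y)-|\eta(y)|\,\varpi(y),\qquad \varpi=\eta/|\eta|\ \text{ near }0.\tag{6}$$

Then $\mathcal K$ is the closed convex hull of the endpoints of piecewise constant schedules.

**Theorem 1 (Attainable set).** *Let $\mathcal X\subset[0,1]^m\setminus\{0\}$ be nonempty, compact and convex.*

*(i) For every network and all initial profiles in $\mathcal X$, we have $(p(t),\pi(t))\in\mathcal K$ for all $t$. Hence $(p^\star,\pi^\star)\in\mathcal K$.*

*(ii) The pairs $(p^\star,\pi^\star)$ produced by networks of all sizes, with profiles in $\mathcal X$, are dense in $\mathcal K$. For any fixed $\lambda\in(0,1)$, this remains true within each of the following classes:*

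- *(a) directed forests, in which each user either copies one other user or follows only the recommendations, so that $\lambda_1=0$;*
- *(b) networks with all entries of $P$ positive, all $\alpha_v\in(0,1)$, and $\lambda_1=\lambda$;*
- *(c) connected simple undirected graphs with $P_{vw}=1/\deg(v)$ on the edges, $\alpha_v\in\{0,1\}$, and $\lambda_1\le\lambda$.*

*Proof of (i).* We use induction on $t$. Write $S=S_t$, $\xi=\xi_t$, $b=|\xi|$ and $F=1-S$. If $F=0$, as is the case at $t=0$, then (3) gives a rest point. Otherwise, convexity gives

$$(\bar p,\bar\pi)=\frac1F\sum_{k=1}^th_k\,\big(p(t-k),\pi(t-k)\big)\in\mathcal K.$$

Consider the points

$$Y(\theta)=\big(F\bar p+S\xi,\ \ \theta\bar\pi+(1-\theta)\,\xi/b\big).$$

The point $Y(F)$ is a convex combination of $(\bar p,\bar\pi)$ and a rest point. The point $Y(F^b)$ is obtained from $(\bar p,\bar\pi)$ by following (5) for time $\log(1/F)$. Both belong to $\mathcal K$.

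By (3), $(p(t),\pi(t))=Y(F/Z_t)$, where $Z_t=1+(b-1)S$. Bernoulli's inequality gives $1\le Z_t\le F^{1-b}$ if $b\ge1$, and $F^{1-b}\le Z_t\le1$ if $b\le1$. In both cases $F/Z_t$ lies between $F$ and $F^b$. Convexity completes the induction. ∎

Part (ii) is proved in Appendix A.

**Remark 1.** The quantity plotted in [1] is $\tilde\phi^\top s^{(i)}(0)=\psi^\top x^{(i)}(1)$. It is the limit of $p^{(i)}(t)$ when $\xi_0$ is replaced by $\xi_0/|\xi_0|$ in (3), a change that does not affect $\pi(t)$. It differs from $p^{(i)\star}$ by at most $1/\mu$, and $\mu$ is arbitrarily large in our constructions. So if $\mathcal X$ is closed under $\xi\mapsto\xi/|\xi|$, the statements about limits in Theorem 1 also hold for this forecast. This covers Corollaries 1 and 2 below.

### 3.3 Explicit ranges

Theorem 1 turns questions about all networks into questions about (5). Examples come from schedules, and bounds come from the following test, where $f'(p;\cdot)$ is the one-sided directional derivative.

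**Lemma 2.** *Let $\ell$ be linear on $\mathbb R^m$, and let $f$ be continuous and convex on $\mathcal X$. Suppose that*

$$f'(p;\xi-p)+|\xi|\,f(p)\le\ell(\xi)\qquad\text{for all }p,\xi\in\mathcal X.\tag{7}$$

*Then $\ell(\pi)\ge f(p)$ on $\mathcal K$.*

*Proof.* Let $g=\ell(\pi)-f(p)$. The set $\{g\ge0\}$ is closed and convex. Taking $p=\xi$ in (7) shows that it contains the rest points. Along (5), $g$ is continuous and its right derivative is at least $-|\xi|g$. So $e^{|\xi|s}g(s)$ is nondecreasing, and the set is invariant. ∎

We first take $\mathcal X=\{\xi\in[0,1]^m:|\xi|\ge1\}$, which is the assumption $z(0)\ge\mathbf 1$ of [1].

**Corollary 1 (One influencer among $m$).** *Let $m\ge2$. Over all networks and all initial conditions with $z(0)\ge\mathbf 1$, the closure of the set of pairs $(p^{(1)\star},\pi^{(1)\star})$ is*

$$\big\{(a,\sigma):\ 0\le a\le1,\ \ a^{m-1}/m\le\sigma\le a\big\}.$$

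*Proof.* Write $a=p^{(1)}$, and take $f=a^{m-1}/m$ and $\ell(\xi)=\xi^{(1)}$. Since $|\xi|\le\xi^{(1)}+m-1$, the left side of (7) is at most

$$\xi^{(1)}\Big(\tfrac{m-1}m\,a^{m-2}+\tfrac1m\,a^{m-1}\Big)\le\xi^{(1)}.$$

For $f=-a$ and $\ell(\xi)=-\xi^{(1)}$, condition (7) follows from $|\xi|\ge1$. This proves both bounds.

The rest point of $(a,1-a,0,\dots,0)$ attains the upper bound. For the lower bound with $a>0$, use the schedule equal to $(1,\dots,1)$ on $[0,a]$ and to $(0,1,\dots,1)$ on $(a,1]$. The values in between follow from the convexity of $\mathcal K$. ∎

**Example 1.** Take the schedule equal to $(1,0,\dots,0)$ on $[0,\frac12]$ and to $(0,1,\dots,1)$ on $(\frac12,1]$. At its endpoint, all $m$ influencers have the same forecast $1/2$, yet the first one has popularity $2^{1-m}$. By Theorem 1, undirected networks with arbitrarily small $\lambda_1$ come arbitrarily close to this outcome.

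With two influencers, the whole set $\mathcal K$ has a closed form. Let

$$f(a_1,a_2)=\frac{a_1^2+(1-a_2)^2}{2a_1},\qquad f(0,1)=0.$$

**Corollary 2 (Two influencers).** *For $m=2$ and $z(0)\ge\mathbf 1$, the set $\mathcal K$ consists of the pairs with $p=(a_1,a_2)\in\mathcal X$ and*

$$f(a_1,a_2)\le\pi^{(1)}\le1-f(a_2,a_1).$$

*The best estimate of $\pi^{(1)\star}$ by a function of the two forecasts has worst-case error exactly $\frac32-\sqrt2\approx0.086$.*

*Proof.* The function $f$ is convex and homogeneous of degree one in $(a_1,1-a_2)$. Take $\ell(\xi)=\xi^{(1)}$. For $a_1>0$, put $r=(1-a_2)/a_1\in[0,1]$. Condition (7) reads

$$\xi^{(1)}\frac{1-r^2}2+(1-\xi^{(2)})\,r+(|\xi|-1)\,a_1\frac{1+r^2}2\le\xi^{(1)}.$$

This is affine in $\xi$, and it holds at the three vertices $(1,0)$, $(0,1)$, $(1,1)$ of $\mathcal X$. For $a_1=0$, condition (7) reads $f(\xi)\le\xi^{(1)}$, which holds because $0\le1-\xi^{(2)}\le\xi^{(1)}$.

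The value $f(a_1,a_2)$ is attained by the schedule that takes the values $(1,0)$, $(1,1)$, $(0,1)$ in this order, with switches at $1-a_2$ and $a_1$. Symmetry and convexity give the description of $\mathcal K$.

The length of the interval is concave and symmetric in $(a_1,a_2)$, so it is largest on the diagonal. There $f(a,a)=a-1+\frac1{2a}$, whose minimum is $\sqrt2-1$, at $a=1/\sqrt2$. The largest length is therefore $3-2\sqrt2$, and the optimal error is half of it. ∎

Next, let all users start with the same total attention $b>0$, so that $\mathcal X=\{\xi\in[0,1]^m:|\xi|=b\}$. Divide the influencers into *camps*, each with at least $b$ members, so that a user can devote all attention to one camp. For a set $J$ of camps, let $\hat p(J)$ be the sum of $p^{(i)\star}/b$ over their members, and let $\hat\pi(J)$ be the sum of $\pi^{(i)\star}$. We call these the *forecast share* and the *limit share* of $J$.

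**Corollary 3 (Equal total attention).** *Let $z(0)=b\mathbf 1$, with camps as above. If $b\ge1$, the closure of the set of pairs $(\hat p,\hat\pi)$ consists of all pairs of probability vectors such that*

$$\hat\pi(J)\ge\hat p(J)^b\qquad\text{for every set }J\text{ of camps}.\tag{8}$$

*If $b\le1$, the same holds with the inequalities reversed.*

*Proof.* Fix $J$. Let $a$ and $\theta$ be the fractions of $p$ and of $\xi$ carried by $J$. With $f=a^b$ and $\ell(\xi)=b\theta$, condition (7) is $a^{b-1}\theta\le\theta$, which holds for $b\ge1$. For $b<1$, use $-f$ and $-\ell$. At $a=0$, the directional derivative of $-f$ is $-\infty$ if $\theta>0$ and $0$ if $\theta=0$, so (7) holds there too.

For the converse, we use a theorem of Edmonds and Shapley [8, 9]. Let $g$ be a supermodular set function with $g(\emptyset)=0$. Consider the vectors whose sum over each $J$ is at least $g(J)$, with equality for the full set. They form the convex hull of the vectors of increments of $g$ along the orderings of the ground set.

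We apply this to $g(J)=\hat p(J)^b$ if $b\ge1$, and to $-g$ if $b<1$. Given an ordering of the camps, let $y_j$ be the forecast share of the first $j$ of them. Choose a schedule supported on the $j$-th camp during $(y_{j-1},y_j]$. By (6), $(y^b\varpi)'=y^{b-1}\eta$. So at the endpoint this camp has forecast share $y_j-y_{j-1}$ and limit share $y_j^b-y_{j-1}^b$. These are the required increments, and Theorem 1 concludes the proof. ∎

For integer $b$, conditions (8) are Border's conditions [7] for an auction with $b$ bidders. In other words, the network can distort the forecast exactly as much as someone who draws $b$ independent samples from it and then selects one.

### 3.4 The number of users

Consider two camps, each with at least $b$ members. Let $\sigma_n$ be the infimum of the limit share of the first camp, over all networks with at most $n$ users and all initial conditions with $z(0)=b\mathbf 1$ that give this camp a forecast share of at least $a$. For $b>1$, Corollary 3 implies $\sigma_n\to a^b$. The next result, proved in Appendix B, gives the speed.

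**Theorem 2 (Size of extremal networks).** *For $b>1$ and $a\in(0,1)$, there are constants $c,C>0$, depending only on $a$ and $b$, such that*

$$a^b+\frac{c}{\log^2n}\ \le\ \sigma_n\ \le\ a^b+\frac{C}{\log^2n}\qquad\text{for all }n\ge2.$$

Thus the least number of users needed to come within $\varepsilon$ of $a^b$ is $\exp(\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\to0$.

## 4 Discussion

The worst-case accuracy of the forecast is set by the users' initial totals of attention. When $n$ is unrestricted, knowing $\lambda_1$ does not improve it, and neither does knowing that the network is undirected. Distortion arises because initial attention keeps entering the popularity index for as long as recommendations are in transit. Long delays are compatible with $\lambda_1=0$.

The hypothesis $z(0)\ge\mathbf 1$ of [1] is not needed for convergence, but some lower bound is needed for accuracy. By Corollary 3, when $z(0)=b\mathbf 1$ and $b\to0$, a forecast tie between two influencers is compatible with almost any outcome. The same is true for two large camps as $b\to\infty$.

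The simulations in [1], on a random graph with twenty users, show a small error. They do not conflict with our results. Our examples need users with very different susceptibilities $\alpha_v$, and Theorem 2 shows that the extreme value $a^b$ is approached only slowly as the population grows.

## 5 Conclusion

For the model without quality, we have found the optimal bound on $\|\phi-\tilde\phi\|_1$ in terms of $\|z(0)-\mathbf 1\|_\infty$ when $z(0)\ge\mathbf 1$, the exact set of compatible forecasts and limits, and the order of the finite-size correction for two camps. We have not determined the attainable set for a fixed number of users, or the constant in Theorem 2. It would also be useful to know whether the winning probabilities in the stochastic model of [4] obey similar bounds.

## Appendix A. Proof of Theorem 1(ii)

By *data* we mean a sequence $(S_t,\xi_t)_{t\ge0}$ with $1=S_0\ge S_1\ge\dots\ge0$, $\mu=\sum_tS_t<\infty$, and $\xi_t\in\mathcal X$. Formulas (3) and (4) assign to any data a pair $(p^\star,\pi^\star)$, which we call its *outcome*. This definition does not require the data to come from a network, or $\pi(t)$ to converge.

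Let $b_0=\min_{\xi\in\mathcal X}|\xi|>0$. Since $Z_t\ge\min(1,b_0)$, each $\pi(t)\in\Delta$ is a continuous function of finitely many terms $(S_j,S_j\xi_j)$. Hence the outcome is continuous with respect to the $\ell^1$ norm of $(S_t,S_t\xi_t)_{t\ge0}$. In particular, for fixed $n$, it is continuous in $Q$ on the set $\rho(Q)<1$.

We first approximate endpoints by outcomes, then average outcomes, and finally realize data by networks.

**Lemma 3 (Harmonic delays).** *Let $\eta$ be a continuous schedule. Set $S_t=1/(t+1)$ for $t<H$ and $S_t=0$ for $t\ge H$. Set $y_t=\mu_{t+1}/\mu$ and $\xi_t=\eta(y_t)$. As $H\to\infty$, the outcome converges to the endpoint of $\eta$.*

*Proof.* The solution $\varpi$ of (6) is $C^1$ on $[0,1]$. Let $L=\max\|\varpi'\|$, and let $\omega$ be the modulus of continuity of $\varpi'$. For $t<H$, put $e_t=\pi(t)-\varpi(y_t)$. By (3) and (6),

$$Z_te_t=\sum_{k=1}^th_ke_{t-k}+r_t,\qquad r_t=S_ty_t\varpi'(y_t)-\sum_{k=1}^th_k\big[\varpi(y_t)-\varpi(y_{t-k})\big].\tag{9}$$

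We show that $r_t$ is small compared with $S_t$. We have $\mu(y_t-y_{t-k})=\sum_{j<k}S_{t-j}$, and partial fractions give $\sum_{j=0}^tS_jS_{t-j}=2\mu_{t+1}/(t+2)$. Therefore

$$\sum_{k=1}^th_k(y_t-y_{t-k})=\frac1\mu\sum_{j=0}^tS_{t-j}(S_j-S_t)=\frac t{t+2}\,S_ty_t.\tag{10}$$

For $k\le t/2$ we have $y_t-y_{t-k}\le1/\mu$. For $t/2<k\le t$ we have $h_k\le4/t^2$, so these terms contribute to (10) at most

$$\frac4{\mu t^2}\sum_{j<t}(t-j)S_{t-j}\le\frac4{\mu t}\le\frac{8S_t}\mu.$$

In $r_t$, replace each bracket by $\varpi'(y_t)(y_t-y_{t-k})$. This changes $r_t$ by at most $S_t\,\omega(1/\mu)+16LS_t/\mu$. By (10), what remains has norm at most $2LS_ty_t/(t+2)\le2LS_t/\mu$. Thus

$$\|r_t\|\le\varepsilon_HS_t,\qquad \varepsilon_H=\omega(1/\mu)+18L/\mu,$$

and $\varepsilon_H\to0$ because $\mu\ge\log H$.

Since $Z_t\ge1-S_t+b_0S_t$, induction in (9) gives $\|e_t\|\le\varepsilon_H/b_0$ for all $t<H$. Up to a vanishing error, the expressions in (4) are therefore Riemann sums of mesh at most $1/\mu$. They converge to $\int_0^1\eta\,dy$ and to

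$$\int_0^1\big[\eta-(|\eta|-1)\varpi\big]\,dy=\int_0^1(y\varpi)'\,dy=\varpi(1).\qquad∎$$

**Lemma 4 (Interleaving).** *Let $(S_t,\xi^r_t)$, for $r=0,\dots,N-1$, be data with the same sequence $S$. Then the average of their outcomes is the outcome of the data $S'_{Nt+r}=S_t$, $\xi'_{Nt+r}=\xi_t^r$.*

*Proof.* We have $h'_{Nk}=h_k$, and $h'_j=0$ if $N$ does not divide $j$. So (3) splits over the residues modulo $N$, and $\pi'(Nt+r)=\pi^r(t)$. Since $\mu'=N\mu$, the claim follows from (4). ∎

Every point of $\mathcal K$ is a limit of finite averages of endpoints of piecewise constant schedules. We make these schedules continuous by linear interpolation over short intervals around their jumps. They remain in $\mathcal X$ by convexity, and their endpoints move arbitrarily little by Grönwall's inequality. Lemmas 3 and 4 now show that every point of $\mathcal K$ is a limit of outcomes of data with finitely supported $S$ and arbitrarily large $\mu$. Fix such data, with $S_t=0$ for $t\ge H$.

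*Class (a).* A *root* is a user with $\alpha_v=0$ and $P_{vv}=1$, and it has depth $1$. Every other user has $\alpha_v=1$ and copies a parent whose depth is smaller by one. If $v$ has depth $k$, then row $v$ of $Q^t$ is the indicator of the $t$-th ancestor of $v$ for $t<k$, and it is zero for $t\ge k$.

A *broom of depth $k$* consists of a path of $k-1$ users starting at a root, called the handle, and of leaves that copy the last user of the handle. For $k=1$, the leaves are themselves roots. We say that leaves have *height* $0$ and that their $t$-th ancestor has height $t$.

For each $k\le H$, take one broom of depth $k$ with $\lfloor Nh_k\rfloor+1$ leaves. Give the profile $\xi_t$ to every user of height $t$. The handles contain at most $H^2$ users in total. As $N\to\infty$, the data of this forest therefore converge to the prescribed data, and so does the outcome.

*Class (b).* Add to the forest one isolated user $w$ with $P_{ww}=1$, $\alpha_w=\lambda$, and any profile in $\mathcal X$. Then $\lambda_1=\lambda$. This user contributes $\lambda^t/n$ to $S_t$, which is negligible in $\ell^1$ as $N\to\infty$.

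Fix a large $N$. Replace $P$ by $(1-\varepsilon)P+\varepsilon\mathbf 1u^\top$, and replace the values $0$ and $1$ of $\alpha_v$ by $\varepsilon$ and $1-\varepsilon$. The spectral radius is continuous, and it equals $\alpha_w$ at $\varepsilon=0$. By the intermediate value theorem, we can restore $\lambda_1=\lambda$ by a change of $\alpha_w$ that tends to zero with $\varepsilon$. Continuity of the outcome concludes this case.

*Class (c).* Fix a forest from (a) and a large integer $R$. Replace each user by $R^H$ clones with the same $\alpha_v$ and the same profile. Join the clones of each user of depth $k\ge2$ to the clones of its parent by an $R^{H-k}$-regular bipartite graph. Join all clones of roots in a clique. The resulting graph is simple, undirected and connected.

Clones of the same user keep equal attention at all times. The outcome and the norms $\|Q^t\|_\infty$ are thus those of a network on the original users. In that network, a non-root user with $j$ children gives weight $R/(R+j)$ to its parent. As $R\to\infty$, its matrix $Q$ converges to that of the forest. Hence the outcome converges and $\lambda_1\to0$. ∎

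## Appendix B. Proof of Theorem 2

All constants in this appendix, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $a$ and $b$.

Fix a network and an initial condition with $z(0)=b\mathbf 1$. Let $\theta_t\in[0,1]$ be the fraction of $\xi_t$ carried by the first camp. Let $\nu(t)$ be the popularity of this camp, with limit $\nu^\star$. Its forecast share is $\mu^{-1}\sum_tS_t\theta_t$, and (3) becomes

$$Z_t\nu(t)-\sum_{k=1}^th_k\nu(t-k)=bS_t\theta_t,\qquad Z_t=1+(b-1)S_t.\tag{11}$$

### B.1 A formula for the gap

Let $0=T_0<T_1<\cdots$ be a random walk with step distribution $h$, and set

$$W_t=\mathbb E\prod_{j\ge0}Z_{t+T_j}^{-1},\qquad w_t=W_{t+1}-W_t.$$

Since $S_t$ is nonincreasing and summable, $W_t$ is positive and increases to $1$. Hence $w_t\ge0$ and $\sum_tw_t\le1$. Conditioning on $T_1$ gives $Z_tW_t=\sum_kh_kW_{t+k}$, or equivalently

$$(b-1)S_tW_t=\sum_{i\ge t}w_iS_{i-t}.\tag{12}$$

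Multiply (11) by $W_t$ and sum over $t<\tau$. This gives

$$b\sum_{t<\tau}S_tW_t\theta_t=\sum_{s<\tau}\nu(s)\sum_{i\ge\tau}h_{i-s}W_i.\tag{13}$$

As $\tau\to\infty$, the right side tends to $\mu\nu^\star$, by dominated convergence in the variable $\tau-s$.

Define $\Lambda$ on $[0,\mu]$ by $\Lambda(0)=0$ and $\Lambda'=bW_t$ on $(\mu_t,\mu_{t+1})$. It is increasing and convex. Since $W_t$ is nondecreasing, a forecast share of at least $a$ implies

$$\nu^\star=\frac b\mu\sum_tS_tW_t\theta_t\ \ge\ \frac{\Lambda(a\mu)}\mu.\tag{14}$$

Now apply (13) to the solution $\theta\equiv\nu\equiv1$ of (11). We get $\Lambda(\mu)=\mu$ and $\Lambda(\mu_t)=\sum_{i\ge t}W_i(S_{i-t}-S_i)$. The coefficients $S_{i-t}-S_i$ sum to $\mu_t$, so

$$D_t:=\Lambda(\mu_t)-\mu_tW_t=\sum_{i\ge t}w_i\,(\mu_{i+1}-\mu_{i+1-t})\ge0.\tag{15}$$

For $r\in(\mu_t,\mu_{t+1})$, let

$$g(r)=\Lambda(r)-rW_t=D_t+(b-1)W_t\,(r-\mu_t)\ge0.$$

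Then $(r^{-b}\Lambda(r))'=-b\,r^{-b-1}g(r)$. Integrating from $a\mu$ to $\mu$, we obtain

$$\frac{\Lambda(a\mu)}\mu-a^b=b\,a^b\mu^{b-1}\int_{a\mu}^\mu\frac{g(r)}{r^{b+1}}\,dr\ \asymp\ \frac G{\mu^2},\qquad G:=\int_{a\mu}^\mu g(r)\,dr.\tag{16}$$

The same computation shows that $\Lambda(r)\ge r^b\mu^{1-b}$. By convexity,

$$\Lambda'(r)\ge\Lambda(r)/r\ge a^{b-1}\qquad\text{for }r\ge a\mu.\tag{17}$$

### B.2 Lower bound

By (14) and (16), it suffices to prove $G\ge c\mu^2/\log^2n$.

Suppose that some interval $[\mu_t,\mu_{t+1}]$ meets $[a\mu,\mu]$ in length at least $(1-a)\mu/8$. Then the second term of $g$, together with (17), already gives $G\ge c\mu^2$.

Otherwise, let $t_0$ be the least index with $\mu_{t_0}\ge a\mu$. Let $t_1$ be the least index with $\mu_{t_1}-\mu_{t_0}\ge(1-a)\mu/4$. Then $\mu-\mu_{t_1}\ge(1-a)\mu/2$ and $t_1\ge\mu_{t_1}\ge a\mu$. For a set $\mathcal B$ of times, write $w(\mathcal B)=\sum_{i\in\mathcal B}w_i$.

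*Step 1: a quadratic bound.* Put $\delta_i=\sum_{i/2<t\le i}S_t$. For $i/2<t\le i$, we have $\mu_{i+1}-\mu_{i+1-t}\ge\delta_i$. If $i\ge t_1$, the sum of $S_t$ over those $t\in(i/2,i]$ that are at least $t_0$ is no smaller than $\min\{\delta_i,(1-a)\mu/4\}\ge(1-a)\delta_i/4$. So (15) gives

$$G\ge\sum_{t\ge t_0}S_tD_t\ge\frac{1-a}4\sum_{i\ge t_1}w_i\,\delta_i^2.\tag{18}$$

*Step 2: the mass of one time scale.* Let $\tau\ge t_1/3$ be real, and let $\mathcal B$ be the set of integers in $[3\tau,4\tau)$. For $i\in\mathcal B$, let $N_i\ge\max(1,\tau)$ be the number of integers in $(2\tau,i]$. Since $3N_i\ge t_1$ and $S$ is nonincreasing, $\mu_{N_i}\ge\mu_{t_1}/3\ge a\mu/3$. Summing (12) over $2\tau<t<4\tau$ gives

$$(b-1)\sum_{2\tau<t<4\tau}S_t\ \ge\ \sum_{i\in\mathcal B}w_i\,\mu_{N_i}\ \ge\ \frac{a\mu}3\,w(\mathcal B).$$

Fix $i\in\mathcal B$. The sum on the left has at most $2\tau+1\le3N_i$ terms, which are nonincreasing. Its first $N_i$ terms all occur in $\delta_i$, because $i/2<2\tau$. So this sum is at most $3\delta_i$, and

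$$\delta_i\ge\frac{a\mu}{9(b-1)}\,w(\mathcal B)\qquad\text{for all }i\in\mathcal B.\tag{19}$$

*Step 3: only $O(\log n)$ scales matter.* For an integer $\tau$, summing (12) over $t\ge\tau$ gives

$$(b-1)\sum_{t\ge\tau}S_tW_t=\sum_{i\ge\tau}w_i\,\mu_{i-\tau+1}.\tag{20}$$

With $\tau=t_1$, this and (17) yield $w([t_1,\infty))\ge c_1$ for a constant $c_1>0$.

Each entry of $(I-Q)^{-1}\mathbf 1$ is at most $n\mu$, and $S_\tau\le\mu/\tau$. Therefore

$$\sum_{t\ge\tau}S_t=u^\top Q^\tau(I-Q)^{-1}\mathbf 1\le n\mu S_\tau\le n\mu^2/\tau.$$

Take $\tau=Knt_1$ in (20), with $K$ a positive integer. For $i\ge2\tau$ we have $\mu_{i-\tau+1}\ge a\mu$, so $w([2\tau,\infty))\le(b-1)/(a^2K)$. For a large enough constant $K$, it follows that $w([t_1,2Knt_1))\ge c_1/2$.

*Step 4: conclusion.* Cover $[t_1,2Knt_1)$ by $L=O(\log n)$ blocks $\mathcal B_j=[(4/3)^jt_1,(4/3)^{j+1}t_1)$. By (18), (19) and Hölder's inequality,

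$$G\ \ge\ c_2\,\mu^2\sum_jw(\mathcal B_j)^3\ \ge\ c_2\,\mu^2\,\frac{(c_1/2)^3}{L^2}$$

for a constant $c_2>0$. This proves the lower bound.

### B.3 Upper bound

Let $H$ be large and $N=H^4$. For each $k<H$, take a broom of depth $k$ with $\lfloor N/k\rfloor-\lfloor N/(k+1)\rfloor$ leaves. Add a broom of depth $H$ with $\lfloor N/H\rfloor$ leaves. There are $N$ leaves and at most $H^2$ other users. For $t<H$, exactly $\lfloor N/(t+1)\rfloor$ leaves have depth greater than $t$. Thus

$$\frac1{4(t+1)}\le S_t\le\frac2{t+1}\quad(t<H),\qquad S_t=0\quad(t\ge H),$$

and $\mu\asymp\log H$.

For every $i$, comparison of a sum with the integral of an increasing function gives

$$\sum_{t\le i}S_t\,(\mu_{i+1}-\mu_{i+1-t})\le4\sum_{t=1}^i\frac1t\log\frac{i+1}{i+1-t}\le4\int_0^1\frac{-\log(1-s)}s\,ds<7.$$

By (15) and $\sum_iw_i\le1$, we get $G\le\sum_tS_tD_t+(b-1)\sum_tS_t^2=O(1)$. So (16) gives

$$\Lambda(a\mu)/\mu\le a^b+O(\mu^{-2}).$$

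It remains to choose the profiles. Let $t_0\le H$ be the least index with $\mu_{t_0}\ge a\mu+1/H$. Users of height less than $t_0$ devote all their attention to the first camp, and the others to the second.

Then $\theta_t=0$ for $t\ge t_0$. For $t<t_0$, the $t$-th ancestor of every leaf that has one follows the first camp, so $S_t(1-\theta_t)\le H^2/N=H^{-2}$. The forecast share is therefore at least $(\mu_{t_0}-1/H)/\mu\ge a$.

By the equality in (14), the bound $\Lambda'\le b$, and the minimality of $t_0$,

$$\nu^\star\le\frac{\Lambda(\mu_{t_0})}\mu\le\frac{\Lambda(a\mu)}\mu+\frac b\mu\Big(\frac1H+\frac2{t_0}\Big).$$

Since $a\mu\le\mu_{t_0}\le2(1+\log t_0)$, we have $H\ge t_0\ge e^{a\mu/2-1}$. The last term is thus $O(\mu^{-2})$, and

$$\nu^\star\le a^b+O(1/\log^2H).$$

The network has at most $2H^4$ users. Taking $H=\lfloor(n/2)^{1/4}\rfloor$ proves the upper bound for large $n$. The remaining values of $n$ are covered by enlarging $C$, since $\sigma_n\le1$. ∎
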